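\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\def\FC{\mathcal{F}}
\def\eps{\varepsilon}

\begin{document}

\title{A sharp threshold for portfolio optimization in a predictive mean-field market}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the insider influenced market of \O ksendal and Sulem. Its price solves a linear predictive mean-field backward SDE, driven by a Brownian motion, with a bounded terminal value $L$. We assume that prices are positive and ask when the maximal expected utility is finite for $U(x)=x^p$, $0<p<1$. When the coefficient of the equation is deterministic and nonzero, we prove the following:\\
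(i) A given law of $L$ is compatible with a finite value if and only if its support extends strictly beyond both ends of an explicit interval.\\
(ii) For a given mean and range of $L$, the least possible value has order $d^{(1-p)/3}e^{c/d}$, with $c$ explicit, as the logarithmic margin $d$ at one end tends to $0$.\\
If the coefficient is also bounded away from zero and $L$ is a function of the terminal value of the Brownian motion, the value is infinite for every $p$. We also find the sharp threshold for markets with an equivalent martingale measure and a random coefficient that has a negative deterministic upper bound.
\end{abstract}

\section{Introduction}\label{sec1}

The aim of this paper is to find the limits of the optimal portfolio theorem of \O ksendal and Sulem \cite[Theorem 5.1]{OS}. Motivated by the insider models of Kyle \cite{Ky} and Back \cite{Ba}, they let the price $Y$ of a risky asset end at a given bounded random variable $L$, with a drift proportional to the predicted price $E[Y(t+\delta)\mid\FC_t]$. They derive a formula for the optimal portfolio and state it for a general utility function and a general bounded $L$.

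An unusual feature of this market is that the drift and the terminal value are prescribed, while the volatility is part of the solution. A bounded price cannot be very volatile for long, and a drift with little volatility is very profitable. We measure this conflict exactly.

For example, suppose that $L>0$ and that the expected rate of return is deterministic and positive. Let $a$ and $b$ be the endpoints of the support of $L$, with $a<Y(0)$, and put
\begin{equation}\label{pstar}
p^*=\left(\frac{\log (b/E[L])}{\log (b/Y(0))}\right)^2\in(0,1).
\end{equation}
If $p^*\le p<1$, the maximal expected value of $X(T)^p$ over nonnegative wealth processes $X$ is infinite, however $L$ depends on the Brownian path. If $0<p<p^*$, there is a terminal price \emph{with the same law} for which the market has an equivalent martingale measure, the value is finite, and the optimal portfolio is of the form found in \cite{OS}. Theorem \ref{main} gives the criterion for rates of return that may change sign.

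Finiteness of the value is a standing assumption in duality theory \cite{KS}. It is known to fail in particular models; see Kim and Omberg \cite{KO}, Korn and Kraft \cite{KK}, and Frei, Mocha and Westray \cite[Propositions 3.1 and 3.2]{FMW}. These results start from a specified market price of risk. Lower bounds that use only the law of the return go back to Hansen and Jagannathan \cite{HJ} and Snow \cite{Sn}. Being one-period bounds, they cannot detect \eqref{pstar}: if $a<Y(0)<b$, there is a one-period pricing density bounded away from $0$ and $\infty$. Closest in spirit is the work of Larsson and Ruf \cite{LR} on sharp horizons for relative arbitrage, where the volatility is constrained and the drift is free. Here the roles are reversed. We know of no earlier result that derives an infinite value from the drift and the support of the terminal price in an arbitrage-free market, or that gives a converse for each terminal law.

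\section{Formulation of the problem}\label{sec2}

Let $B$ be a one-dimensional Brownian motion with augmented filtration $\{\FC_t\}$, and fix $T,\delta>0$. Let $\mu$ be a bounded predictable process and let $L>0$ be bounded and $\FC_T$-measurable. As in \cite[Section 5.1]{OS}, the risk free asset has price $1$ and the risky asset has price $Y$, where
\begin{equation}\label{price}
\begin{cases}
dY(t)=-\mu(t)A(t)\,dt+Z(t)\,dB(t),\quad A(t)=E[Y(t+\delta)\mid\FC_t]\;; & t\in[0,T],\\
Y(t)=L\;; & t\in[T,T+\delta].
\end{cases}
\end{equation}
This equation has a unique square integrable solution; see \cite[Theorem 4.2]{PY} or \cite[Section 4]{OS}. Solving it backwards in steps of length $\delta$ shows that $Y$ is bounded.

A predictable $Y$-integrable portfolio $u$ is \emph{admissible} if its wealth $X^u(t)=1+\int_0^tu\,dY$ is nonnegative. (The drift of the wealth is printed with the opposite sign in \cite{OS}, which amounts to replacing $\mu$ by $-\mu$.) For $p\in(0,1)$ we define
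\begin{equation}
V_p(L)=\sup_{u\text{ admissible}}E[X^u(T)^p],\qquad q=\frac p{1-p},\qquad k=\frac{\sqrt p}{1-p}.
\end{equation}
Note that $k^2=q(1+q)$, $q<k<1+q$ and $1+q+k=1/(1-\sqrt p)$. When $Y>0$ we write
\begin{equation}\label{return}
dY=Y(m\,dt+\sigma\,dB),\qquad m=-\mu A/Y,\quad\sigma=Z/Y.
\end{equation}
For power utility, the solution in \cite{OS} takes the following standard form, in which $\mathcal E$ denotes the stochastic exponential.

\begin{lemma}\label{dual}
Suppose that $Y>0$, that $\sigma\ne0$ a.e., and that $\theta=m/\sigma$ satisfies $\int_0^T\theta^2dt<\infty$ a.s. Put $\Gamma=\mathcal E(-\int\theta\,dB)$ and suppose that $C=E[\Gamma(T)^{-q}]<\infty$. Then $V_p(L)=C^{1-p}$, and the supremum is attained by the portfolio that replicates $\Gamma(T)^{-1-q}/C$.
\end{lemma}
\dproof For admissible $u$, the process $\Gamma X^u$ is a nonnegative local martingale. Thus $E[\Gamma(T)X^u(T)]\le1$, and H\"older's inequality gives $E[X^u(T)^p]\le C^{1-p}$. By martingale representation, $E[\Gamma(T)^{-q}\mid\FC_t]/(C\Gamma(t))$ is an admissible wealth process, and it gives equality.
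\fproof

Our most precise results use the following hypothesis.

\medskip\noindent
{\bf (H)} \emph{The coefficient $\mu$ is deterministic, $\mu\neq0$ a.e., and the solution $\phi$ of
\begin{equation}\label{phi}
\phi'(t)=-\mu(t)\phi(t+\delta)\ \text{ a.e. on }[0,T],\qquad\phi=1\ \text{ on }[T,T+\delta]
\end{equation}
is positive.}
\medskip

For deterministic $\mu$, substitution in \eqref{price} shows that
\begin{equation}\label{factor}
Y(t)=\phi(t)M(t),\qquad M(t)=E[L\mid\FC_t].
\end{equation}
So $\phi>0$ just says that prices are positive. If it fails, there is no equivalent martingale measure. Under (H), the rate of return $m=\phi'/\phi$ is bounded, deterministic, nonzero a.e.\ and independent of $L$. We put
\[
\Lambda=\int_0^Tm\,dt=-\log\phi(0),\qquad\bar\Lambda=\int_0^T|m|\,dt.
\]

In \cite{Ky,Ba} it is the law of $L$ that is given. This suggests the following question.

\paragraph{Problem} Let $\nu$ be a probability law on $(0,\infty)$ with bounded support. Is there a terminal price $L$ with law $\nu$ such that $V_p(L)<\infty$?

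\medskip
Let $x_0$ be the mean of $\nu$, and let $a\ge0$ and $b$ be the endpoints of its support. Under (H), the initial price is $y_0=\phi(0)x_0$. The answer depends only on the two \emph{margins}
\begin{equation}\label{margins}
d_+=\log\frac b{x_0}-q\Lambda-k\bar\Lambda,\qquad d_-=\log\frac{x_0}a+q\Lambda-k\bar\Lambda,
\end{equation}
where $d_-=\infty$ if $a=0$. Both are positive if and only if
\begin{equation}\label{criterion}
a<y_0\exp\Big(\frac{\Lambda-\sqrt p\,\bar\Lambda}{1-p}\Big)\qquad\text{and}\qquad b>y_0\exp\Big(\frac{\Lambda+\sqrt p\,\bar\Lambda}{1-p}\Big).
\end{equation}

In Section \ref{sec3} we prove a lower bound for $V_p(L)$, which shows that \eqref{criterion} is necessary. In Section \ref{sec4} we construct markets which show that it is sufficient. Section \ref{sec5} contains three applications.

\section{A lower bound for the value}\label{sec3}

\subsection{An auxiliary function}

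As in Burkholder's method for martingale inequalities \cite{Bu}, one special function will give both the bound and the examples. Define
\begin{equation}
\Psi(z)=\frac{e^z}{(1+3z)^{1/3}}\quad(z\ge0),\qquad v(\tau,g)=\Psi(\tau/g)\quad(\tau\ge0,\ g>0).
\end{equation}
Since $(\log\Psi)'(z)=3z/(1+3z)$, the function $\Psi$ increases from $1$ to $\infty$. Put
\[
h=\frac{3\tau^2}{g^2(g+3\tau)},\qquad S=\frac{3\tau(g+\tau)}{g^2(g+3\tau)}.
\]
Differentiation gives
\begin{equation}\label{ids}
v_g=-hv,\qquad v_\tau=(S-h)v,\qquad v_{gg}=S^2v.
\end{equation}
For the last identity, use $v_{gg}/v=h^2-h_g$ and $-h_g=9\tau^2g(g+2\tau)/(g^4(g+3\tau)^2)$. Moreover,
\begin{equation}\label{Sbounds}
0\le h\le S,\qquad \tau/g^2\le S\le3\tau/g^2.
\end{equation}
The function $v=e^{-ng}$ also satisfies \eqref{ids}, for all real $g$, with $h=S=n$.

Let $\eps\in\{1,-1\}$, and suppose that $\tau$ and $g$ are processes with
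\begin{equation}\label{dyn}
d\tau=-c\,dt,\qquad dg=\big(c+\eps qm+\tfrac12\eps\sigma^2\big)dt-\eps\sigma\,dB
\end{equation}
for some process $c$. If $v$ satisfies \eqref{ids}, the It\^o formula gives
\begin{equation}\label{ito}
\frac{dv(\tau,g)}{v(\tau,g)}=\big\{-cS-\eps qmh+\tfrac12(S^2-\eps h)\sigma^2\big\}dt+\eps h\sigma\,dB.
\end{equation}

\subsection{The lower bound}

In this subsection $\mu$ may be random. When $Y>0$, define
\[
\xi(t)=\log\frac{Y(t)}{Y(0)}-(1+q)\int_0^tm\,ds,\qquad K(t)=k\int_0^t|m|\,ds.
\]

\begin{theorem}(Lower bound)\label{lower}
Suppose that $Y>0$, that $m$ is bounded and that $V_p(L)<\infty$. Let $\eps\in\{1,-1\}$, $d\in\mathbb R$ and $\kappa>0$ be constants, and put $g(t)=d-\eps\xi(t)+K(t)$. Assume that
\[
g(T)\ge0\quad\text{and}\quad K(T)\ge\kappa\quad\text{a.s.}
\]
Then a.s.\ $g(t)\ge0$ for all $t\in[0,T]$. Moreover $d>0$ and
\begin{equation}\label{lb}
V_p(L)^{1/(1-p)}\ge\Psi(\kappa/d)/C_\eps,
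\end{equation}
where $C_{-1}=1$ and $C_1=\exp(d+\|K(T)\|_\infty)$.
\end{theorem}

\dproof The process $g$ is bounded below. For $\eps=1$ this holds because $Y$ is bounded. For $\eps=-1$, the condition $g(T)\ge0$ bounds $L$ away from zero. Then $Y$ is also bounded away from zero, because $Ye^{-\int m\,dt}$ is a bounded martingale.

\emph{Step 1.} Put $\tau=(\kappa-K)^+$. Let $v$ be either $e^{-ng}$ with $n\geq1$, or, provided that $g\ge0$, the function $\Psi(\tau/(g+\eta))$ with $\eta>0$. In both cases $v,h,S$ are bounded along $(\tau(t),g(t))$, and $v_\tau=0$ when $\tau=0$. Since $d\xi=-(qm+\frac12\sigma^2)dt+\sigma\,dB$, formula \eqref{ito} holds with $c=k|m|$. Define
\[
(R,\beta)=(v,-h)\ \text{ if }\eps=-1,\qquad(R,\beta)=(e^\xi v,1+h)\ \text{ if }\eps=1.
\]
Then $R$ is bounded, and in both cases
\[
dR/R=\big\{-k|m|S-qm\beta+\tfrac12(S^2+h)\sigma^2\big\}dt+\beta\sigma\,dB.
\]
At time $T$ we have $v\le1$, and for $\eps=1$ also $\xi(T)\le d+K(T)$. Hence $R(T)\le C_\eps$.

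Fix $t_0\in[0,T]$. We hold cash until $t_0$, and afterwards keep the fraction
\begin{equation}\label{strategy}
\pi=\beta+\operatorname{sgn}(m)\,S/\sqrt p\qquad(\operatorname{sgn}0:=1)
\end{equation}
of the wealth $X$ in the risky asset. Then $X>0$. Since $(1-p)q=p$ and $(1-p)k=\sqrt p$, the drift of $X^pR^{1-p}$ on $[t_0,T]$, divided by $X^pR^{1-p}$, is
\[
p(\pi-\beta)m-\sqrt p\,|m|S+\frac{1-p}2\big\{S^2+h-p(\pi-\beta)^2\big\}\sigma^2=\frac{1-p}2\,h\sigma^2\ge0.
\]
Since $\pi m$ is bounded, $X$ is at most a constant times a positive local martingale. The values of $X^pR^{1-p}$ at stopping times are therefore bounded in $L^{1/p}$, and this process is a true submartingale on $[t_0,T]$. Consequently
\begin{equation}\label{key}
E[R(t_0)^{1-p}]\le E[X(T)^pR(T)^{1-p}]\le C_\eps^{1-p}\,V_p(L).
\end{equation}

\emph{Step 2.} Take $v=e^{-ng}$. If $P(g(t_0)<0)>0$, the left side of \eqref{key} tends to $\infty$ with $n$, which is impossible. By continuity, $g\ge0$ on $[0,T]$. In particular $d=g(0)\ge0$.

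\emph{Step 3.} We may now take $v=\Psi(\tau/(g+\eta))$ and $t_0=0$. Then \eqref{key} reads
\[
\Psi\big(\kappa/(d+\eta)\big)\le C_\eps V_p(L)^{1/(1-p)}.
\]
Letting $\eta\downarrow0$ gives $d>0$ and \eqref{lb}.
\fproof

The portfolios \eqref{strategy} require no knowledge of $\sigma$. If $m$ has constant sign, those of Step 2 simply keep a large constant leverage. The idea of pairing a power of the price with an exponential of its quadratic variation, so that the volatility drops out, is familiar from Carr and Lee \cite{CL}.

Suppose now that (H) holds, $a\le L\le b$ and $E[L]=x_0$. Take $\kappa=k\bar\Lambda$. For $(\eps,d)=(1,d_+)$ we get from \eqref{factor} that
\begin{equation}\label{gplus}
g(t)=\log\frac b{M(t)}-\int_t^T(k|m|+qm)\,ds.
\end{equation}
For $(\eps,d)=(-1,d_-)$ and $a>0$ we get $g(T)=\log(L/a)$. In both cases $g(T)\ge0$, and so
\begin{equation}\label{necessary}
V_p(L)<\infty\quad\Longrightarrow\quad d_+>0\ \text{ and }\ d_->0.
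\end{equation}

\section{Existence of markets with finite value}\label{sec4}

We assume (H) throughout this section. By \eqref{factor}, choosing $L$ is the same as choosing a bounded positive martingale $M$, and then $dM=M\sigma\,dB$. Fix deterministic measurable functions $c_\pm$ with
\[
k|m|\le c_\pm\le(1+q)|m|,\qquad\text{and put}\qquad r_\pm=c_\pm\pm qm\ge0.
\]
To obtain a martingale measure we will use the additional condition
\begin{equation}\label{extra}
r_++m\ge0,\qquad r_--m\ge0.
\end{equation}

\subsection{Two-point laws}

We first construct a martingale that ends at one of two given points. Extremal martingales of this kind, for a different criterion, are studied in \cite{BB}.

\begin{lemma}\label{block}
Let $0\le s<s'\le T$ and $0<x_-<x<x_+$, and suppose that
\[
\gamma_\pm:=|\log(x_\pm/x)|-\int_s^{s'}r_\pm\,dt>0.
\]
Then there is a martingale $M$ on $[s,s']$ with values in $[x_-,x_+]$, adapted to the increments of $B$ after time $s$, such that
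\[
M(s)=x,\qquad dM=M\sigma\,dB\ \text{ with }\sigma>0\text{ a.e.},\qquad M(s')\in\{x_-,x_+\}.
\]
The process $\theta=m/\sigma$ satisfies $\int_s^{s'}\theta^2dt<\infty$ a.s., and $D=\mathcal E(-\int_s^\cdot\theta\,dB)$ satisfies
\begin{equation}\label{blockbound}
E[D(s')^{-q}]\le\exp\Big(\frac k2\int_s^{s'}|m|\,dt\Big)\,\Psi\Big(\frac1{\gamma_+}\int_s^{s'}c_+dt\Big)\,\Psi\Big(\frac1{\gamma_-}\int_s^{s'}c_-dt\Big).
\end{equation}
If \eqref{extra} holds, then $E[D(s')]=1$.
\end{lemma}

\dproof Put
\[
\tau_\pm(t)=\int_t^{s'}c_\pm(w)\,dw,\qquad g_\pm(t,y)=\pm\log\frac{x_\pm}y-\int_t^{s'}r_\pm(w)\,dw.
\]
On the region where $s\le t<s'$ and $g_+,g_->0$, let $v_\pm,h_\pm,S_\pm$ be the functions $\Psi(\tau/g),h,S$ evaluated at $(\tau_\pm,g_\pm)$. Define
\begin{equation}\label{sigma}
\Sigma=S_++S_-,\qquad\sigma(t,y)=\big(k|m(t)|/\Sigma\big)^{1/2}.
\end{equation}
Consider the equation
\begin{equation}\label{sde}
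dM=M\{\sigma(t,M)\,dB-jm\,dt\},\qquad M(s)=x.
\end{equation}
The martingale we want corresponds to $j=0$. When \eqref{extra} holds we also allow $j=1$. In the region, the coefficients are locally bounded and locally Lipschitz in $y$. So there is a unique strong solution up to the exit time, and it lies in $(x_-,x_+)$. Along this solution,
\begin{equation}\label{gaps}
dg_\pm=\big(r_\pm\pm jm\pm\tfrac12\sigma^2\big)dt\mp\sigma\,dB,\qquad\text{where }r_\pm\pm jm\ge0.
\end{equation}

\emph{Step 1.} We show, for both values of $j$, that the exit time is $s'$ and that $\int_s^{s'}\theta^2dt<\infty$. Fix one of the two signs and drop it from the notation. Let $N$ be the local martingale part of $\log g$, and let $\lambda(t)=\log(\tau(s)/\tau(t))$. By \eqref{Sbounds} and \eqref{sigma} we have $\sigma^2/g^2\le c/\tau$, that is, $d\langle N\rangle\le d\lambda$. So \eqref{gaps} gives
\begin{equation}\label{logg}
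\log g(t)\ge\log g(s)+N(t)-\frac12\int_s^t(1+g)\,d\lambda.
\end{equation}
Since $g\le\log(x_+/x_-)$, the right side cannot tend to $-\infty$ before time $s'$. Hence the exit time is $s'$.

The bounded local martingale $Me^{j\int m\,dt}$ converges as $t\uparrow s'$, and so does $g$. By the strong law for local martingales, $N=o(\lambda)$ as $t\uparrow s'$. If $g\to0$, then \eqref{logg} gives $\log g\ge-(\frac12+o(1))\lambda$. Whatever the limit, it follows that $g/\tau^{2/3}$ is bounded below on $[s,s')$ by a positive random variable. Therefore
\[
\int_s^{s'}\theta^2dt=\frac1k\int_s^{s'}|m|\Sigma\,dt\le\frac3{k^2}\sum_\pm\int_s^{s'}\frac{\tau_\pm}{g_\pm^2}\,c_\pm\,dt<\infty,
\]
because $c_\pm dt=-d\tau_\pm$ and $\tau^{-1/3}$ is integrable at $0$.

\emph{Step 2.} From now on $M$ is the solution with $j=0$. On the event $x_-<M(s')<x_+$, both $g_+$ and $g_-$ are bounded away from zero. By \eqref{Sbounds}, $\Sigma(t)$ is then at most a random multiple of $\int_t^{s'}|m|$, and \eqref{sigma} gives $\int_s^{s'}\sigma^2dt=\infty$. But $M\ge x_-$ and $\langle M\rangle(s')<\infty$. Hence this event has probability $0$.

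\emph{Step 3.} The pairs $(\tau_\pm,g_\pm)$ satisfy \eqref{dyn} with $\eps=\pm1$ and $c=c_\pm$. Also
\[
dD^{-q}=D^{-q}\big(\tfrac12k^2\theta^2dt+q\theta\,dB\big).
\]
We apply \eqref{ito} to the product $D^{-q}v_+v_-$. The terms $\mp qmh_\pm$ cancel against the covariations with $D^{-q}$, and the drift of the product, divided by the product, is
\begin{align*}
&-c_+S_+-c_-S_-+\tfrac12\big(S_+^2+S_-^2-2h_+h_--h_++h_-\big)\sigma^2+\tfrac12k^2\theta^2\\
&\qquad\le-k|m|\Sigma+\tfrac12(\Sigma^2+\Sigma)\sigma^2+\frac{k^2m^2}{2\sigma^2}=\frac k2|m|.
\end{align*}
Thus $D^{-q}v_+v_-\exp(-\frac k2\int_s^t|m|)$ is a positive supermartingale on $[s,s')$. Since $v_\pm\ge1$, Fatou's lemma gives \eqref{blockbound}.

\emph{Step 4.} Assume \eqref{extra}. Let $T_n$ be the first time at which $\int_s^t\theta^2$ reaches $n$, or $s'$ if there is no such time. By the Girsanov theorem, under the measure $D(T_n)\,dP$ the process $M$ solves \eqref{sde} with $j=1$ up to $T_n$. Let $\tilde\theta$ be the ratio $m/\sigma$ along the solution with $j=1$ under $P$. Uniqueness for the stopped equation gives
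\[
E\Big[D(s');\ \int_s^{s'}\theta^2dt<n\Big]=P\Big(\int_s^{s'}\tilde\theta^2dt<n\Big).
\]
By Step 1, the right side tends to $1$.
\fproof

Apply the lemma on $[0,T]$ with $c_\pm=k|m|$ and $(x_-,x,x_+)=(a,x_0,b)$, so that $\gamma_\pm=d_\pm$. Together with Lemma \ref{dual} and Theorem \ref{lower}, this proves:

\begin{theorem}(The least possible value)\label{rate}
Assume (H). Let $0<a<x_0<b$, suppose that $d_+,d_->0$, and put $\kappa=k\bar\Lambda$. Let $V^*$ be the infimum of $V_p(L)$ over all $L$ with $a\le L\le b$ and $E[L]=x_0$. Then
\[
\max\big\{e^{-d_+-\kappa}\Psi(\kappa/d_+),\ \Psi(\kappa/d_-)\big\}\le(V^*)^{1/(1-p)}\le e^{\kappa/2}\,\Psi(\kappa/d_+)\Psi(\kappa/d_-).
\]
In particular, if one margin $d$ tends to $0$ while the other margin and $p,\mu,\delta,T$ stay fixed, then $V^*$ lies between two positive constant multiples of
\[
d^{(1-p)/3}\exp\big(\sqrt p\,\bar\Lambda/d\big).
\]
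\end{theorem}

\subsection{General laws}

We now solve the problem of Section \ref{sec2}. We use Strassen's theorem \cite{St} in the following form. If $W'$ is integrable, has the same mean as $\nu$, and satisfies $E|W'-y|\le\int|z-y|\,\nu(dz)$ for all real $y$, then there is a mean-preserving transition kernel that carries the law of $W'$ to $\nu$.

\begin{theorem}(The sharp threshold)\label{main}
Assume (H), and let $p\in(0,1)$. Let $\nu$ be a probability law on $(0,\infty)$ with bounded support, and define $a,b,y_0$ as in Section \ref{sec2}.
\begin{itemize}
\item[(i)] There is a terminal price $L$ with law $\nu$ and $V_p(L)<\infty$ if and only if \eqref{criterion} holds.
\item[(ii)] Suppose that $\mu$ has constant sign. There is a terminal price $L$ with law $\nu$ such that $V_p(L)<\infty$ and $Y$ has an equivalent martingale measure if and only if \eqref{criterion} holds and $a<y_0<b$.
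\end{itemize}
In both cases, when $L$ exists it can be chosen so that Lemma \ref{dual} applies and gives an optimal portfolio.
\end{theorem}

\dproof Condition \eqref{criterion} is necessary by \eqref{necessary}, and it implies $a<b$. If $Q$ is an equivalent martingale measure, then $y_0=E_Q[L]\in(a,b)$.

For the converse, take $c_\pm=k|m|$ in case (i). In case (ii) take $c_\pm=\max\{k|m|,\mp(1+q)m\}$, so that \eqref{extra} holds. Compared with case (i), this changes only $r_-$ if $m>0$, making it $m$, and only $r_+$ if $m<0$, making it $-m$. Since $\Lambda=\log(x_0/y_0)$, in all cases the hypotheses allow us to choose $\eta>0$ with
\[
a':=x_0\exp\Big(-\int_0^Tr_-dt-2\eta\Big)>a,\qquad b':=x_0\exp\Big(\int_0^Tr_+dt+2\eta\Big)<b.
\]
As in Dubins' embedding \cite{Du}, we reach $\nu$ by a martingale with two outcomes at each step. Here the first steps must be wide enough for Lemma \ref{block}, and no step may be trivial, even if $\nu$ has atoms.

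\emph{Step 1.} Divide $[0,T]$ into $N$ equal intervals $I_1,\dots,I_N$. On an auxiliary probability space define a martingale $W_0,\dots,W_N,W'$ by
\[
W_0=x_0,\qquad W_n=W_{n-1}\exp\Big\{\pm\Big(\int_{I_n}r_\pm\,dt+\frac\eta N\Big)\Big\},\qquad W'=W_Ne^{\pm\eta/N}.
\]
At each step the probabilities of the two signs are fixed by the martingale property. Then $W'\in[a',b']$. The increments are $O(1/N)$, so $\operatorname{Var}W'=O(1/N)$.

The function $y\mapsto\int|z-y|\,\nu(dz)-|x_0-y|$ is continuous, nonnegative, and positive on $(a,b)$. It therefore has a positive minimum on $[a',b']$. The function $y\mapsto E|W'-y|-|x_0-y|$ vanishes outside $[a',b']$ and is at most $(\operatorname{Var}W')^{1/2}$. So Strassen's theorem applies for large $N$. Fix such an $N$, and extend the martingale by a last term $W_\infty$ with law $\nu$. Because of the extra step $W'$, the conditional law of $W_\infty$ given $W_0,\dots,W_N$ is never a point mass.

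\emph{Step 2.} Conditionally on all these variables, let $J_1,J_2,\dots$ be independent Bernoulli variables with success probability $W_\infty/(2b)\in(0,\frac12]$. Put
\[
W_{N+i}=E[W_\infty\mid W_0,\dots,W_N,J_1,\dots,J_i],\qquad i\ge1.
\]
By Bayes' formula, each observation replaces the conditional law of $W_\infty$ by an equivalent law, so it never becomes a point mass. If this law has moments $w_1$ and $w_2$, then a success changes its mean from $w_1$ to $w_2/w_1>w_1$. Thus every step of $(W_n)_{n\ge0}$ has exactly two outcomes, both positive, one on each side of the current value. There are finitely many histories of each length. By the law of large numbers $W_\infty$ is a function of $(J_i)_{i\geq1}$, and hence $W_n\to W_\infty$ a.s.

\emph{Step 3.} For each $n>N$, choose $\Delta_n>0$ so small that, on any interval of length $\Delta_n$, Lemma \ref{block} applies to all the possible $n$th steps, with the right side of \eqref{blockbound} at most $1+4^{-n}$. This can be done because there are finitely many such steps, $m$ is bounded and $\Psi(0)=1$. We also require $\sum_{n>N}\Delta_n<T/N$. Put
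\[
t_n=nT/N\quad(0\le n<N),\qquad t_n=T-\sum_{i>n}\Delta_i\quad(n\ge N).
\]
For $n\le N$ we have $[t_{n-1},t_n]\subseteq I_n$. Since $r_\pm\ge0$, the lemma applies to these steps as well, with $\gamma_\pm\ge\eta/N$.

Start from $M(0)=x_0$. On $[t_{n-1},t_n]$, use the lemma to perform the $n$th step that corresponds to the history observed so far. This defines a bounded continuous $\{\FC_t\}$-martingale on $[0,T)$. The two outcomes of a martingale step determine its probabilities, so $(M(t_n))_{n\ge0}$ has the law of $(W_n)_{n\ge0}$. Hence $L=\lim_{t\uparrow T}M(t)$ has law $\nu$, and $M(t)=E[L\mid\FC_t]$.

\emph{Step 4.} Let $\Gamma=\mathcal E(-\int\theta\,dB)$ on $[0,T)$, and let $\Gamma(T)$ be its a.s.\ limit. Successive conditioning in \eqref{blockbound} gives $\sup_nE[\Gamma(t_n)^{-q}]<\infty$. By Fatou's lemma $E[\Gamma(T)^{-q}]<\infty$. In particular $\Gamma(T)>0$, and therefore $\int_0^T\theta^2dt<\infty$ a.s. So Lemma \ref{dual} applies, and (i) follows.

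In case (ii), $D_n=\Gamma(t_n)/\Gamma(t_{n-1})$ has conditional mean $1$ given $\FC_{t_{n-1}}$. By Taylor's formula,
\[
z^{-q}-1+q(z-1)\ge\tfrac12k^2\big((1-z)^+\big)^2,\qquad z>0.
\]
For $n>N$ this gives
\[
E\big[|D_n-1|\,\big|\,\FC_{t_{n-1}}\big]=2E\big[(1-D_n)^+\,\big|\,\FC_{t_{n-1}}\big]\le2^{3/2-n}/k.
\]
Hence $\Gamma(t_n)$ converges in $L^1$, and $E[\Gamma(T)]=1$. By the Girsanov theorem, $\Gamma(T)\,dP$ is an equivalent martingale measure for $Y$.
\fproof

\section{Applications}\label{sec5}

\subsection{The critical exponent}

Assume (H), $\mu<0$ and $a<y_0$. Then $\bar\Lambda=\Lambda=\log(x_0/y_0)>0$, and so $y_0<b$. The first inequality in \eqref{criterion} holds automatically. The second reads
\[
(1-\sqrt p)\log(b/y_0)>\log(x_0/y_0),
\]
that is, $p<p^*$ with $p^*$ as in \eqref{pstar}. Theorem \ref{main} now gives the statement made in the introduction.

As an example, let $T=\delta=1$ and $\mu=-0.1$, and let $\nu$ be uniform on $[0.8,1.2]$. Then $y_0=0.9$ and
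\[
p^*=\big(\log1.2/\log(4/3)\big)^2\approx0.40.
\]
An investor with utility $\sqrt x$ has infinite value in \emph{every} market \eqref{price} with these data. For utility $x^{1/3}$, there is such a market with an equivalent martingale measure, a finite value and an optimal portfolio.

\subsection{Terminal prices that depend only on $B(T)$}

The terminal prices of Section \ref{sec4} depend on the path of $B$. We show that this cannot be avoided.

\begin{theorem}(Markovian terminal prices)\label{markov}
Assume (H), and suppose that $|\mu|$ is bounded away from zero. If $L=f(B(T))$ with $f$ bounded, positive and Borel, then $V_p(L)=\infty$ for every $p\in(0,1)$.
\end{theorem}

\dproof Suppose that $V_p(L)<\infty$. We first recall why this forces
\begin{equation}\label{tradeoff}
\int_0^T\frac{m^2}{\sigma^2}\,dt<\infty\quad\text{a.s.}
\end{equation}
Invest the fraction $\pi_n=m/(\sigma^2+1/n)$. Put $N_n=\int\pi_n\sigma\,dB$ and $H_n=\int_0^T\pi_nm\,dt$. Then $H_n$ increases to the integral in \eqref{tradeoff}. Since $\pi_n^2\sigma^2\le\pi_nm$, the wealth satisfies
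\[
\log X_n(T)\ge N_n(T)+\tfrac14\langle N_n\rangle(T)+\tfrac14H_n.
\]
The supermartingale $\mathcal E(-N_n/2)$ shows that $P(N_n(T)+\frac14\langle N_n\rangle(T)\le-z)\le e^{-z/2}$. So $X_n(T)\to\infty$ in probability on the event where \eqref{tradeoff} fails, and this event must be null.

Now $M(t)=F(t,B(t))$, where $F(t,x)=E[f(x+B(T-t))]$. Put $G(t)=F_x(t,B(t))$, so that $\sigma=G/M$. Since $|m|$ and each path of $M$ are bounded away from zero, \eqref{tradeoff} gives $\int_0^TG^{-2}dt<\infty$. Also $dG=F_{xx}\,dB$, and $F_{xx}$ is bounded on $[0,t]\times\mathbb R$ for each $t<T$. It follows that
\[
G=G(0)\,\mathcal E\Big(\int\frac{F_{xx}}G\,dB\Big)\quad\text{on }[0,T).
\]
Thus $G$ never changes sign, and the functions $F(t,\cdot)$, $0<t<T$, are all monotone in the same direction. Letting $t\uparrow T$, we see that $f$ agrees a.e.\ with a monotone function. Hence $\sup_xF(t,x)=b:=\operatorname{ess\,sup}L$ for each $t\in(0,T)$.

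Since $k|m|+qm>0$, the process \eqref{gplus} is then negative with positive probability. This contradicts Theorem \ref{lower}.
\fproof

\subsection{Random coefficients}

Finally we return to a random $\mu$, as in \cite{OS}. The rate of return now depends on $L$ through the predicted price, and \eqref{factor} is no longer available.

\begin{theorem}(The threshold for random coefficients)\label{random}
Let $0<a<b$ and $p\in(0,1)$. Let $\rho>0$ be a bounded deterministic measurable function, and let $\phi_\rho$ solve \eqref{phi} with $\mu=-\rho$. The following are equivalent:
\begin{itemize}
\item[(i)] There are a bounded predictable $\mu\le-\rho$ and a terminal price $L\in[a,b]$ such that $Y$ has an equivalent martingale measure and $V_p(L)<\infty$.
\item[(ii)] $\phi_\rho>0$ on $[0,T]$, and $\phi_\rho(0)>(a/b)^{1-\sqrt p}$.
\end{itemize}
\end{theorem}

\dproof (i) $\Rightarrow$ (ii): The martingale measure gives $a\le Y\le b$. So $m=-\mu A/Y$ is positive and bounded, $Y$ is a submartingale, and $A\ge Y$. Define
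\[
\chi_0=1,\qquad\chi_{n+1}(t)=\exp\int_t^{(t+\delta)\wedge T}\rho\chi_n\,ds.
\]
If $A\ge\chi_nY$, then $m\ge\rho\chi_n$. Hence $Y\exp(-\int\rho\chi_n\,ds)$ is a submartingale, which gives $A\ge\chi_{n+1}Y$. By induction, the increasing sequence $\chi_n$ is bounded by $b/a$, and its limit $\chi$ satisfies $m\ge\rho\chi$.

Put $\psi(t)=\exp(-\int_{t\wedge T}^T\rho\chi\,ds)$. Passing to the limit in the recursion gives $\chi(t)=\psi(t+\delta)/\psi(t)$. Thus $\psi'(t)=\rho(t)\psi(t+\delta)$, and so $\phi_\rho=\psi>0$. Moreover,
\[
\int_0^Tm\,dt\ge\Lambda_\rho:=-\log\phi_\rho(0)>0.
\]
Theorem \ref{lower} therefore applies with $\eps=1$, $\kappa=k\Lambda_\rho$ and $d=\log(b/Y(0))-\Lambda_\rho/(1-\sqrt p)$. It gives $d>0$. Since $Y(0)\ge a$, (ii) follows.

(ii) $\Rightarrow$ (i): Take $\mu=-\rho$, so that (H) holds. Choose $y_0>a$ with $\phi_\rho(0)>(y_0/b)^{1-\sqrt p}$. Then $x_0=y_0/\phi_\rho(0)$ lies in $(a,b)$, and Theorem \ref{main}(ii) applies to the law on $\{a,b\}$ with mean $x_0$.
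\fproof

For constant $\rho$ the threshold is explicit in $T$ and in the prediction horizon $\delta$, since
\[
\phi_\rho(t)=\sum_{j\ge0}\frac{(-\rho)^j}{j!}\big((T-t-(j-1)\delta)^+\big)^j\;;\quad t\in[0,T].
\]

\end{document}
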